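\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\hd}[2]{\medskip\noindent\textbf{#1} (#2).}
\newcommand{\pp}[1]{\medskip\noindent\textbf{#1.}}

\title{Exchange Rates between Privacy Definitions\\ and a Classification of Privacy Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) has many variants, and Wasserstein DP was proposed in the hope that a privacy loss which is a true metric would make privacy cheaper. However, budgets reported under different definitions cannot be compared directly. We compare definitions by the number of samples they need, and give one conversion theorem for all pairwise definitions that obey post-processing and convexity. The worst-case cost of changing definition, over all statistical tasks, is governed by the \emph{ladder} of each definition: the number of records needed to turn a fair coin into a very biased one. If the source has a constant budget and implies $(1,o(1/n))$-DP, our upper and lower bounds agree for every target, up to a logarithmic factor and a constant change in $n$. We deduce that there are exactly three kinds of privacy metric. With $O(1/\varepsilon)$ samples at budget $\varepsilon$, each solves the same families of tasks as pure DP, as approximate DP, or as non-private algorithms. In addition, a metric that is amplified by subsampling is locally equivalent to pure DP or to total variation. Finally, we construct a metric of the approximate kind with square-root composition and an accountant for stochastic gradient descent.
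\end{abstract}

\section{Introduction}

Differential privacy (Dwork et al.\ 2006b) asks that adjacent datasets lead to similar output distributions. Much of its later development has concerned the meaning of ``similar''. Approximate DP (Dwork et al.\ 2006a), zero-concentrated DP (zCDP) (Bun and Steinke 2016), R\'enyi DP (RDP) (Mironov 2017) and Gaussian DP (GDP) (Dong, Roth, and Su 2022) are different answers. Yang, Qi, and Zhou (2024) argued that the answer should be a metric. They introduced Wasserstein differential privacy (WDP), aiming to combine the triangle inequality with post-processing, composition, subsampling, conversion to other frameworks and smaller budgets.

However, a smaller budget says little by itself, because any privacy loss can be rescaled. A quantity that can be compared across definitions is the amount of data needed to solve a problem. The proposal therefore raises two questions: \textit{how many samples does it cost to move from one definition to another}, and \textit{what could any metric notion of privacy achieve}? The first has been studied for particular targets, mostly up to polynomial factors. We know of no earlier answer to the second.

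In this paper, we answer both by looking at mechanisms with one bit of output. Let $L(k)$ be the number of records that must change before a private mechanism can move a probability from $1/2$ to $2^{-k-1}$. We call $L$ the \textit{ladder} of the definition. Suppose a task needs $n$ samples under a definition with ladder $L$. We show that under a definition with ladder $L'$ it needs, in the worst case, about
\[
n\cdot\sup\{L'(k)/L(k):\ L(k)\le n\}
\]
samples, provided that the first definition implies a standard $(\varepsilon,\delta)$ guarantee. The contributions are the following.

Firstly, we convert mechanisms between arbitrary definitions (see Theorem 1). No composition property is assumed, and the cost does not depend on the size of the data domain or the output space.

Secondly, we prove lower bounds for every pair of definitions, which show that the conversion is nearly optimal (see Theorem 2 and Corollary 1).

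Thirdly, we classify privacy metrics into three types (see Theorem 3) and identify those that are amplified by subsampling (see Theorem 4). In particular, no privacy metric has both general amplification by subsampling and sublinear composition.

Fourthly, we construct a metric that keeps the remaining goals of WDP and recovers the rate of the moments accountant (see Theorem 5 and Corollary 2).

\section{Related Work}

Kifer and Lin (2012) proposed post-processing and convexity as axioms of privacy, and we adopt them. Besides WDP, definitions have been built on the Hellinger distance (Deng and Vidyashankar 2025) and the Rao distance (Soto 2025). Azevedo de Amorim et al.\ (2019) turn a relation into a metric by counting steps along paths, and the ladder is such a path distance. Truncated CDP (Bun et al.\ 2018) was introduced partly because zCDP is not amplified by subsampling. Theorem 4 shows that this obstacle is shared by all privacy metrics with sublinear composition.

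Most conversion results restate the guarantee of a fixed mechanism, and optimal ones are known in several cases (Riess et al.\ 2026; Chen, Pandey, and Awan 2026). We allow the mechanism to change and to use more data. In this direction, Bun and Steinke (2016) convert zCDP to pure DP at quadratic cost for statistical queries. Bun et al.\ (2023) improve the parameters of approximate DP for general tasks by passing through replicability, which also has a quadratic cost. Moran, Schefler, and Shafer (2023) sort a list of stability notions for PAC learning into two equivalence classes.

The closest work is by Blanc, Pires, and Pitassi (2025). They show that any privacy measure satisfying four axioms, including strong composition and linear scalability, converts to approximate DP at polynomial cost. They also ask for axioms that characterize pure DP. Their measures need not compare pairs of output distributions, so their setting is broader in that respect. For pairwise definitions, we allow an arbitrary target, obtain nearly matching bounds, and give such a characterization of pure DP.

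Several of our tools are borrowed. Privacy through robustness to changes of the data goes back to Dwork and Lei (2009), and deletion-based forms appear in Fang, Dong, and Yi (2022), Ghazi et al.\ (2023) and Linder et al.\ (2025). Two recent preprints on private learning (arXiv:2612.50893; arXiv:2612.50950) weight each output by the least probability it keeps after deletions, as we do. Our first lower bound is a packing argument (Hardt and Talwar 2010). The new steps are to obtain deletion robustness at all scales from the source ladder, and to turn it into a mixture of coin steps of the target.

\section{Privacy Definitions and Ladders}

This section sets up the objects that we compare. All distributions are on finite sets, and datasets are adjacent if they differ in at most one record. We write $B_x$ for the coin with bias $x$ and $\TV$ for total variation distance.

\hd{Definition 1}{Privacy Definition} A privacy definition is a reflexive, symmetric relation $\approx$ between distributions on a common set. It must relate some two distinct distributions and satisfy the following.
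\begin{itemize}
\item \textit{Post-processing:} applying the same randomized map to a related pair gives a related pair.
\item \textit{Convexity:} if $P_j\approx Q_j$ for all $j$, then $\sum_j w_jP_j\approx\sum_j w_jQ_j$ for every finite probability vector $w$.
\end{itemize}
A mechanism $\M$ is private if its output distributions satisfy $\M(D)\approx\M(D')$ for all adjacent $D,D'$.

\hd{Definition 2}{Ladder and Ratio Profile} Write $x\sim y$ if $B_x\approx B_y$, and call $x_0\sim x_1\sim\dots\sim x_\ell$ a chain of length $\ell$. For an integer $k\ge1$, the ladder $L(k)$ is the least length of a chain from $1/2$ to $2^{-k-1}$. The ratio profile $E(\delta)$ is the least $E\ge1$ such that
\[
P(A)\le E\,Q(A)+\delta\qquad\text{for all $P\approx Q$ and all events $A$},
\]
or $\infty$ if there is none. Thus the definition implies $(\ln E(\delta),\delta)$-DP.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
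\toprule
\textbf{Framework} & \textbf{Ladder} $L(k)$ & \textbf{Ratio profile} $E(\delta)$\\
\midrule
Pure DP & $\Theta(k)$ & $O(1)$\\
GDP, zCDP & $\Theta(\sqrt k)$ & $\exp O(\sqrt{\log(1/\delta)})$\\
RDP of order $\alpha>1$ & $\Theta(\log(k+1))$ & $O(\delta^{-1/(\alpha-1)})$\\
$(1,\delta_0)$-DP, $\delta_0\le1/2$ & $\Theta(\min\{k,\log(1/\delta_0)\})$ & at most $e$ for $\delta\ge\delta_0$\\
$\TV\le\varepsilon<1$ & $\Theta(1)$ & $\infty$ for $\delta<\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Standard frameworks with fixed budgets. The entries are justified in the appendix.}
\end{table}

\hd{Definition 3}{Statistical Task, as in Bun et al.\ 2023} A task consists of a family of distributions $\pi$ on a finite domain $X$ and, for each $\pi$, a set of correct answers in a finite set $Y$. A mechanism solves it with failure $\beta$ if, for each $\pi$, it is correct with probability at least $1-\beta$ on i.i.d.\ records from $\pi$. The sample complexity is the least positive number of records for which a private mechanism does so.

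\hd{Definition 4}{Exchange Rate} Fix $0<\beta<\beta'\le1/4$, a \textit{source} definition and a \textit{target} definition. Consider all tasks whose source sample complexity at failure $\beta$ is at most $n$. The exchange rate $\Ex(n)$ is the supremum of their target sample complexities at failure $\beta'$.

\pp{Notation} Unprimed symbols $L,E,\sim$ refer to the source, and primed ones to the target. We put
\[
\rho(t)=\sup\{L'(k)/L(k):\ k\ge1,\ L(k)\le t\},
\]
with $\sup\emptyset=0$. The \textit{height} $h(x)\in[0,\infty]$ is the least length of a source chain from a point $\ge1/2$ to a point $\le x$.

\section{Conversion between Definitions}

\hd{Proposition 1}{Coin Calculus} Every privacy definition has these properties.
\begin{enumerate}
\item[(i)] If $x\sim y$, then $1-x\sim1-y$, $tx\sim ty$ for $t\in[0,1]$, and $x'\sim y'$ for all $x',y'$ between $x$ and $y$.
\item[(ii)] If $P\approx Q$, then $z\sim z'$ whenever $|z-z'|\le\min\{z,1-z\}\TV(P,Q)$.
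\item[(iii)] $h$ is nonincreasing, $h(2^{-k-1})=L(k)$, and $h(2^{-k}x)\le h(x)+L(k)$. If $x\sim x'$, then $h(x')\le h(x)+1$.
\item[(iv)] $L$ is finite, nondecreasing and subadditive. Any two points of $[2^{-k-1},1-2^{-k-1}]$ are joined by a chain of length $2L(k)$.
\end{enumerate}
The proof, like all later ones, is given in the appendix.

\hd{Theorem 1}{Universal Conversion} Let $g\ge4$ be an integer and $\gamma=2^{-g}$. Let $\M$ be a source-private mechanism on $n$ records, and suppose that
\[
E=E(\gamma/n),\qquad \lambda=L(g+\lceil\log_2n\rceil),\qquad \rho=\rho(n+L(g))
\]
are finite. For every integer
\begin{equation}\label{eq:N}
N\ge192\,E\lambda\rho\,n/\gamma
\end{equation}
there is a target-private mechanism $\M'$ on $N$ records with the following property. On every dataset $D$, the law $\M'(D)$ is within total variation $10\gamma$ of the output of $\M$ on $n$ records drawn from $D$ without replacement.

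\medskip
The proof asks, for each output, how many records must be deleted to destroy all but a $2^{-k}$ fraction of its probability. For most outputs, this number is at least a large multiple of $L'(k)$ at all relevant scales $k$ at once. The new mechanism then has room to lower the probability of that output one target step at a time. On adjacent datasets, its two output laws form a mixture of related coins, so the two axioms suffice for privacy.

\hd{Theorem 2}{Exchange Rate} There are $c,C>0$, depending only on $\beta,\beta'$, such that for every source, every target and every $n\ge2$,
\begin{equation}\label{eq:ex}
c\,n\,\rho(cn)\ \le\ \Ex(n)\ \le\ C\,E(c/n)\,L(\lceil\log_2n\rceil)\cdot n\,\rho\bigl(n+CL(1)\bigr).
\end{equation}
If the target implies $(1,\delta')$-DP, then also
\begin{equation}\label{eq:ex2}
\Ex(n)\ge c\min\{n(E(2/n)-1),\,1/\delta'\}.
\end{equation}

Suppose that the source implies $(1,c/n)$-DP and has a constant budget, meaning $L(1)=O(1)$. Then the extra factor in \eqref{eq:ex} is $O(\log n)$, whatever the target. Inequality \eqref{eq:ex2} shows that the ratio profile cannot be removed from the upper bound.

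\hd{Corollary 1}{Exact Exponent} Fix a source with $E(\delta)\le\delta^{-o(1)}$ as $\delta\to0$, any target, and $a\ge1$. Then
\[
\Ex(n)\le n^{a+o(1)}\quad\Longleftrightarrow\quad L'(k)=O\bigl(L(k)^{a+\eta}\bigr)\text{ for every }\eta>0 .
\]

For example, the exchange rate from zCDP or GDP to pure DP is $n^{2+o(1)}$. This extends the quadratic bound of Bun and Steinke (2016) from statistical queries to all tasks, with a loss of $n^{o(1)}$. By Theorem 2 and Table 1, the rate from RDP of fixed order to zCDP or pure DP is $2^{\Theta(n)}$.

\section{Classification of Privacy Metrics}

\subsection{Three Types}

\hd{Definition 5}{Privacy Metric} A privacy metric $d$ assigns a metric with values in $[0,\infty]$ to the distributions on each finite set. It must not increase under post-processing, and it must satisfy
\[
d\Bigl(\sum_jw_jP_j,\sum_jw_jQ_j\Bigr)\le\max_jd(P_j,Q_j).
\]
Write $d(x,y)=d(B_x,B_y)$, and let $\Lambda(k)$ be the $d$-length of the \textit{coin curve} $x\mapsto B_x$ over $[2^{-k-1},1/2]$. We require $\Lambda(1)<\infty$, which excludes reparametrizations such as $\sqrt{\TV}$. The metric has
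\begin{itemize}
\item \textit{type I} if $\Lambda$ is unbounded;
\item \textit{type II} if $\Lambda$ is bounded but the coin curve is not Lipschitz on $(0,1/2]$;
\item \textit{type III} if the coin curve is Lipschitz on $(0,1/2]$.
\end{itemize}
A mechanism has budget $\varepsilon$ if it is private for the relation $d\le\varepsilon$.

\medskip
Every privacy metric has exactly one type. The pure DP metric $d_\infty(P,Q)=\max_y|\ln(P(y)/Q(y))|$, where $0/0=1$, has type I. The Hellinger distance has type II, and total variation has type III.

\hd{Proposition 2}{Local Structure} Let $d$ be a privacy metric. Constants below depend only on $d$.
\begin{enumerate}
\item[(i)] The coin curve is locally Lipschitz on $(0,1)$. For $\varepsilon>0$, the relation $d\le\varepsilon$ is a privacy definition. Its ladder satisfies $L_\varepsilon(k)\le\Lambda(k)/\varepsilon+1$ and $\liminf_{\varepsilon\to0}\varepsilon L_\varepsilon(k)\ge\Lambda(k)$.
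\item[(ii)] $\TV\le Cd$.
\item[(iii)] In types I and II, $\eta(\varepsilon):=\sup\{y-2x:d(x,y)\le\varepsilon\}$ is $o(\varepsilon)$ as $\varepsilon\to0$.
\item[(iv)] In type III, $d\le C\,\TV$ on distributions of full support.
\end{enumerate}

By (ii), reporting even one bit at budget $\varepsilon$ takes $\Omega(1/\varepsilon)$ records. We ask which problems can be solved at this rate.

\hd{Definition 6}{Solvability} A family of tasks is \textit{solvable under $d$} if for each $\beta>0$ there is $C$ such that, for all $\varepsilon\in(0,1]$, every task in it can be solved with failure $\beta$ and budget $\varepsilon$ from at most $C/\varepsilon$ records. We define three benchmarks in the same way:
\begin{itemize}
\item \textit{solvable under pure DP:} at most $C$ records, with $1$-DP;
\item \textit{solvable under approximate DP:} at most $C\log_2(1/\delta)$ records, with $(1,\delta)$-DP, for all $\delta\in(0,1/2]$;
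\item \textit{solvable without privacy:} at most $C$ records, with no constraint.
\end{itemize}
By Theorem 1, replacing $C\log_2(1/\delta)$ with any bound $o(1/\delta)$ gives the same notion.

\hd{Theorem 3}{Trichotomy} Let $d$ be a privacy metric. A family of tasks is solvable under $d$ if and only if it is solvable under pure DP (type I), under approximate DP (type II), or without privacy (type III). These three notions are distinct.

\medskip
Consider PAC learning a family of finite binary classes to error $1/16$. Known characterizations show that the learnable families are those of bounded representation dimension in type I (Beimel, Nissim, and Stemmer 2013), bounded Littlestone dimension in type II (Alon et al.\ 2019; Bun, Livni, and Moran 2020), and bounded VC dimension in type III. No privacy metric gives a fourth answer.

\subsection{Subsampling}

\hd{Theorem 4}{Subsampling Rigidity} Suppose that a privacy metric $d$ is amplified by subsampling: for some $\varepsilon_0,A_0>0$,
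\begin{equation}\label{eq:sub}
d(P,Q)\le\varepsilon_0\quad\Longrightarrow\quad d\bigl(P,(1-q)P+qQ\bigr)\le A_0q\quad\text{for all }q\in[0,1].
\end{equation}
Then one of the following holds for some constant $C$.
\begin{enumerate}
\item[(a)] $d$ has type III, and $\TV/C\le d\le C\,\TV$ on distributions of full support.
\item[(b)] $d_\infty/C\le d\le Cd_\infty$ whenever $\min\{d,d_\infty\}\le1/C$.
\end{enumerate}
In both cases there is $c>0$ such that, for every $T$, there are arbitrarily close pairs $P\ne Q$ with $d(P^{\otimes T},Q^{\otimes T})\ge cT\,d(P,Q)$.

\medskip
In case (a), a mechanism that publishes a random record with probability $0.99$, and a uniform element otherwise, has budget $O(1/n)$. If this is forbidden, then the metric axioms and subsampling force pure DP, up to constant factors in small budgets.

\section{Implementation in Deep Learning}

Theorem 4 concerns amplification for all mechanisms, while private stochastic gradient descent (DP-SGD) needs it only for Gaussian noise. This leaves room for a useful metric. The construction below is modeled on the $2$-smoothness of $L^\mu$, as used in martingale moment inequalities (Rio 2009).

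\hd{Definition 7}{Moment Metric} Let $\mu\ge2$ be even. A Lipschitz path of distributions $(P_t)_{0\le t\le1}$ has score $s_t=\dot P_t/P_t$ on the support of $P_t$. It has speed at most $c$ if, for almost every $t$,
\begin{equation}\label{eq:speed}
\mathbb E_{P_t}(a+s_t)^\mu\le(a^2+\mu c^2)^{\mu/2}\qquad\text{for all }a\in\mathbb R .
\end{equation}
Let $H_\mu(P,Q)$ be the infimum of such $c\ge0$ over paths from $P$ to $Q$.

\hd{Theorem 5}{A Metric with Square-Root Composition}
\begin{enumerate}
\item[(i)] $H_\mu$ is a privacy metric of type II.
\item[(ii)] Adaptive composition of budgets $c_1,\dots,c_T$ has budget $(\sum_tc_t^2)^{1/2}$.
\item[(iii)] Budget $c\le\sqrt\mu/4$ implies $(4c\sqrt\mu,2^{-\mu})$-DP.
\item[(iv)] After any rounding to a finite set, the Gaussian mechanism with $\ell_2$-sensitivity $\Delta$ and noise scale $\sigma$ has budget $\Delta/\sigma$. If it is applied to a sum of vectors of norm at most $\Delta$, each included independently with probability $q\le1/2$, and $\sigma^2\ge\mu\Delta^2$, then it has budget $Cq\Delta/\sigma$ for an absolute constant $C$.
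\end{enumerate}

Parts (ii)--(iv) immediately give an accountant.

\hd{Corollary 2}{Accountant} Let $\delta\le1/2$, and let $\mu$ be the least even integer with $\mu\ge\log_2(1/\delta)$. Under the conditions of (iv), $T$ steps of DP-SGD with rounded updates have $H_\mu$-budget $c=Cq\sqrt T\Delta/\sigma$. If $c\le\sqrt\mu/4$, they satisfy $\bigl(O(q\sqrt{T\log(1/\delta)}\,\Delta/\sigma),\delta\bigr)$-DP.

\medskip
This is the rate of Abadi et al.\ (2016), obtained here from a single number that obeys the triangle inequality.

\section{Discussion}

\subsection{Relations to Wasserstein DP}
WDP as originally defined does not satisfy post-processing, contrary to Proposition 12 of Yang, Qi, and Zhou (2024): doubling a real-valued output doubles $W_\mu$. None of our proofs uses the statements of that paper. A natural repair is to take the supremum of $W_\mu$ over all post-processings into spaces of diameter one. The result is $\TV^{1/\mu}$, since a maximal coupling gives the upper bound and a two-point space attains it. The repaired definition therefore has the same sublevel sets as total variation, which has type III.

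\subsection{The Role of the Metric Property}
Theorems 1 and 2 do not use the triangle inequality. Whether or not a definition is a metric, its cost is controlled by its ladder and ratio profile. The triangle inequality gives linear group privacy, and Theorem 4 shows what must be given up in return: either general amplification by subsampling or sublinear composition.

\subsection{Limitations}
The conversion is not computationally efficient. The two sides of \eqref{eq:ex} can be polynomially far apart when the source has a very small budget or a polynomial ratio profile, as RDP of fixed order does. We treat finite alphabets, with bounds independent of their size. The trichotomy concerns the optimal rate $O(1/\varepsilon)$, and we do not classify slower rates.

\section{Conclusion}
We have given one conversion between all pairwise privacy definitions that obey post-processing and convexity, with nearly matching lower bounds for standard sources. Its cost can be computed from the way the two definitions treat coins. It follows that a privacy metric has the power of pure DP, of approximate DP, or of no privacy constraint at all. The metrics $H_\mu$ show that the middle case is compatible with square-root composition and with accounting for DP-SGD.

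\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abadi, M.; Chu, A.; Goodfellow, I.; McMahan, H. B.; Mironov, I.; Talwar, K.; and Zhang, L. 2016. Deep learning with differential privacy. \textit{CCS}.

Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. \textit{STOC}.

Azevedo de Amorim, A.; Gaboardi, M.; Hsu, J.; and Katsumata, S. 2019. Probabilistic relational reasoning via metrics. \textit{LICS}.

Beimel, A.; Nissim, K.; and Stemmer, U. 2013. Characterizing the sample complexity of private learners. \textit{ITCS}.

Blanc, G.; Pires, W.; and Pitassi, T. 2025. Differential privacy from axioms. arXiv:2511.21876.

Bun, M.; Dwork, C.; Rothblum, G. N.; and Steinke, T. 2018. Composable and versatile privacy via truncated CDP. \textit{STOC}.

Bun, M.; Gaboardi, M.; Hopkins, M.; Impagliazzo, R.; Lei, R.; Pitassi, T.; Sivakumar, S.; and Sorrell, J. 2023. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \textit{STOC}.

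Bun, M.; Livni, R.; and Moran, S. 2020. An equivalence between private classification and online prediction. \textit{FOCS}.

Bun, M.; and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065.

Chen, Y.-W.; Pandey, A.; and Awan, J. 2026. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218.

Deng, F.; and Vidyashankar, A. N. 2025. Private minimum Hellinger distance estimation via Hellinger distance differential privacy. arXiv:2501.14974.

Dong, J.; Roth, A.; and Su, W. J. 2022. Gaussian differential privacy. \textit{J. R. Stat. Soc. B} 84(1).

Dwork, C.; Kenthapadi, K.; McSherry, F.; Mironov, I.; and Naor, M. 2006a. Our data, ourselves: Privacy via distributed noise generation. \textit{EUROCRYPT}.

Dwork, C.; and Lei, J. 2009. Differential privacy and robust statistics. \textit{STOC}.

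Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006b. Calibrating noise to sensitivity in private data analysis. \textit{TCC}.

Fang, J.; Dong, W.; and Yi, K. 2022. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. \textit{CCS}.

Ghazi, B.; Kamath, P.; Kumar, R.; Manurangsi, P.; Meka, R.; and Zhang, C. 2023. User-level differential privacy with few examples per user. \textit{NeurIPS}.

Hardt, M.; and Talwar, K. 2010. On the geometry of differential privacy. \textit{STOC}.

Kairouz, P.; Oh, S.; and Viswanath, P. 2015. The composition theorem for differential privacy. \textit{ICML}.

Kifer, D.; and Lin, B.-R. 2012. An axiomatic view of statistical privacy and utility. \textit{J. Privacy and Confidentiality} 4(1).

Linder, E.; Raskhodnikova, S.; Smith, A.; and Steinke, T. 2025. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

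Mironov, I. 2017. R\'enyi differential privacy. \textit{CSF}.

Moran, S.; Schefler, H.; and Shafer, J. 2023. The Bayesian stability zoo. \textit{NeurIPS}.

\textit{Neighborhood Growth and the Sample Complexity of Differentially Private Learning}. Preprint, arXiv:2612.50893.

Riess, A.; Gomez, J. F.; du Pin Calmon, F.; Schnabel, J. A.; and Kaissis, G. 2026. Optimal conversion from R\'enyi differential privacy to $f$-differential privacy. arXiv:2602.04562.

Rio, E. 2009. Moment inequalities for sums of dependent random variables under projective conditions. \textit{J. Theoret. Probab.} 22.

Soto, C. 2025. Rao differential privacy. arXiv:2508.17135.

\textit{The Sample Complexity of Private PAC Learning}. Preprint, arXiv:2612.50950.

Yang, C.; Qi, J.; and Zhou, A. 2024. Wasserstein differential privacy. arXiv:2401.12436.
\par}

\appendix
\section{Proofs of Propositions and Theorems}

\subsection{Proof of Proposition 1}
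Every affine map of $[0,1]$ into itself is a post-processing of coins, so it preserves $\sim$.

(i) Reflection and scaling are such maps. Let $x\le x'\le y'\le y$ with $x<y$. The affine map sending $x,y$ to $x',y'$ has slope $\theta\in[0,1]$. Its values at $0$ and $1$ are $x'-\theta x\ge0$ and $y'+\theta(1-y)\le1$. Hence $x'\sim y'$. In particular, clipping a chain to an interval gives a chain. Chains can also be lengthened by repeating points.

(ii) An event attaining $\TV(P,Q)$ gives $x\sim y$ with $y-x=\TV(P,Q)$. Apply $p\mapsto z+\theta(p-x)$ with a suitable $|\theta|\le\min\{z,1-z\}$.

(iii) Monotonicity is clear. Let $x\le1/2$ with $h(x)<\infty$. Clipping gives a chain of length $h(x)$ from exactly $1/2$ to exactly $x$, so $h(2^{-k-1})=L(k)$. Extend this chain by the step to $x'$, or by $2x$ times a shortest chain from $1/2$ to $2^{-k-1}$. This gives both inequalities. For $x>1/2$ they hold because $h(x')\le1$ and $2^{-k}x\ge2^{-k-1}$.

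(iv) Finiteness follows from (ii), and monotonicity and subadditivity from (iii). By clipping and reflection, each point of the interval is joined to $1/2$ in $L(k)$ steps. \hfill$\square$

\subsection{Proof of Theorem 1}
Let $D\in X^N$, let $I$ be a uniform ordered $n$-tuple of distinct indices in $[N]$, and draw $y\sim\M(D_I)$. For $R\subseteq[N]$ put
\[
F_{D,R}(y)=\Pr[\text{the output is }y\text{ and }I\cap R=\emptyset],\qquad F_D=F_{D,\emptyset}.
\]
We must approximate $F_D$. Since $\lambda\ge L(g)\ge L(1)\ge1$ and $\rho\lambda\ge L'(1)\ge1$, condition \eqref{eq:N} gives $N\ge4n$ and $N\ge192\rho n$. We first prove two lemmas about sets $R_y\subseteq[N]$ that depend on the output.

\hd{Lemma 1}{Few Hits} For any sets $R_y$,
\[
\Pr\Bigl[|I\cap R_y|>\frac{2En}{\gamma N}|R_y|\Bigr]\le3\gamma .
\]

\noindent\textit{Proof.} Let $q=n/N$, and let $F^p$ be the law of $y$ given $p\in I$. We can sample $I$ conditioned on $p\in I$ by drawing $I$ and, if $p$ is absent, writing $p$ in a uniform position. This changes at most one record, so $F^p(A)\le EF_D(A)+\gamma/n$ for every $A$. For $A_p=\{y:F^p(y)>2EF_D(y)\}$ it follows that $F^p(A_p)\le2\gamma/n$. The event that $y\in A_p$ for some $p\in I$ thus has probability at most $Nq\cdot2\gamma/n=2\gamma$.

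Let $Z=|\{p\in I\cap R_y:y\notin A_p\}|/|R_y|$, with $0/0=0$. Then
\[
\mathbb EZ=\sum_{y:R_y\neq\emptyset}\frac1{|R_y|}\sum_{p\in R_y:\,y\notin A_p}qF^p(y)\le2Eq .
\]
Markov's inequality gives $\Pr[Z>2Eq/\gamma]\le\gamma$, and a union bound finishes the proof. \hfill$\square$

\hd{Lemma 2}{Removing Hits} Let $A\subseteq Y$, and suppose that $|R_y|\le N/4$ for $y\in A$. Put $m_j=\Pr[y\in A,\ |I\cap R_y|\le j]$. Then $h(m_0)\le h(m_j)+2\lambda j$ for every integer $j\ge0$.

\smallskip\noindent\textit{Proof.} Obtain $I'$ from $I$ by overwriting a uniform position with a uniform index outside $I$. Then $I'$ is also uniform. For $j\ge1$, consider the event
\[
y\in A\quad\text{and}\quad|I'\cap R_y|\le j-1 .
\]
If $y\sim\M(D_{I'})$, its probability is $m_{j-1}$. Let $m'$ be its probability if $y\sim\M(D_I)$. For fixed $(I,I')$ the event is a subset of $Y$, and $\M(D_I)\approx\M(D_{I'})$. Post-processing and convexity give $m'\sim m_{j-1}$.

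To bound $m'$, condition on $(I,y)$ with $y\in A$ and $|I\cap R_y|\le j$. The new index avoids $R_y$ with probability at least $1-(N/4)/(N-n)\ge2/3$. If $|I\cap R_y|=j$, the overwritten position independently holds an element of $R_y$ with probability at least $1/n$. Hence $m'\ge m_j/(2n)\ge2^{-g-\lceil\log_2n\rceil}m_j$. By Proposition 1(iii),
\[
h(m_{j-1})\le h(m')+1\le h(m_j)+\lambda+1\le h(m_j)+2\lambda .
\]
Iterating proves the lemma. \hfill$\square$

\pp{Step 1: a cap that does not depend on the data}
If $L$ somewhere exceeds $n+L(g)$, let $K$ be the largest $k$ with $L(k)\le n+L(g)$, and let $\nu=\M(S_0)$ for a fixed $S_0\in X^n$. Otherwise choose $K\ge g$ with $2^K\ge|Y|$, and let $\nu$ be uniform. In both cases $K\ge g$ and $L(K)\le n+L(g)$. With $U=2^{K+2}$, we claim that
\begin{equation}\label{eq:cap}
\sum_y\bigl(F_D(y)-U\nu(y)\bigr)_+\le\gamma .
\end{equation}
In the second case the sum is zero. In the first, fix $S\in X^n$ and let $A=\{y:\M(S)(y)>U\nu(y)\}$. Then $\nu(A)\le1/U$, so $h(\nu(A))\ge L(K+1)>n+L(g)$. Changing $S_0$ into $S$ one record at a time gives $h(\M(S)(A))>L(g)$, and hence $\M(S)(A)<\gamma$. So \eqref{eq:cap} holds with $\M(S)$ in place of $F_D$. It passes to the mixture $F_D$ because the positive part is convex.

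\pp{Step 2: scales}
For $i\ge1$ let
\[
k_i=\max\{k\le K:L(k)\le2^i\lambda\},
\]
and let $J$ be the least $i\ge1$ with $k_i=K$. Subadditivity gives $k_i\ge\min\{K,2^ig\}$. Hence $k_1\ge g$, and $k_i\ge k_{i-1}\ge2^{i-1}g$ for $2\le i\le J$. In particular $k_i\ge g+i-1$ for $1\le i\le J$. Put
\[
\theta_0=1,\quad s_0=1-\gamma,\qquad\theta_i=2^{-k_i-2},\quad s_i=\theta_i^2\quad(1\le i\le J).
\]
Then $\theta_J=1/U$, the $s_i$ are nonincreasing, and
\begin{equation}\label{eq:weights}
\sum_{i=0}^Js_i/\theta_i=1-\gamma+\sum_{i=1}^J\theta_i\le1 .
\end{equation}
Let $r_0=0$ and $r_{i+1}=r_i+6L'(k_{i+1})$ for $0\le i<J$. Since $L'(k_i)\le\rho L(k_i)\le2^i\rho\lambda$,
\begin{equation}\label{eq:r}
r_{i+1}\le24\cdot2^i\rho\lambda,\qquad\text{and so by \eqref{eq:N},}\qquad\frac{2En}{\gamma N}\,r_{i+1}\le2^{i-2}.
\end{equation}
For $1\le i<J$ we have $2^i\lambda<L(K)\le n+\lambda$. Thus $2^i\lambda<2n$, and
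\begin{equation}\label{eq:quarter}
r_{i+1}\le48\rho n\le N/4\qquad(1\le i<J).
\end{equation}

Fix $0\le i<J$ and write $k=k_{i+1}\ge g\ge4$. Both $1-\gamma$ and $(1-\gamma)s_{i+1}/s_i$ lie in $[2^{-2k-5},1-\gamma]\subseteq[2^{-3k-1},1-2^{-3k-1}]$. By Proposition 1(iv), a target chain of length $6L'(k)\ge2L'(3k)$ joins them. Multiply the $i$-th chain by $s_i$ and concatenate. This gives numbers $\xi(0),\xi(1),\dots,\xi(r_J)$ with $\xi(r_i)=(1-\gamma)s_i$ and
\begin{equation}\label{eq:xi}
\xi(j)/s_i\ \sim'\ \xi(j+1)/s_i\qquad(r_i\le j<r_{i+1}).
\end{equation}
Set $\xi(j)=\xi(r_J)$ for $j>r_J$.

\pp{Step 3: the mechanism}
For $y\in Y$ and $t\ge0$ define
\begin{align*}
u_D(y,t)&=\min\{|R|:F_{D,R}(y)\le t\},\\
v_D(y,t)&=\max_{0\le i<J}\bigl(r_{i+1}+1-u_D(y,\theta_it)\bigr)_+,\\
w_D(y)&=\int_0^{U\nu(y)}\xi\bigl(v_D(y,t)\bigr)\,dt .
\end{align*}
Here $u_D$ counts the deletions needed to push the mass of $y$ down to $t$, and $v_D$ is its largest shortfall over all scales. The mechanism $\M'(D)$ gives mass $w_D(y)$ to each $y$ and adds the remaining mass to a fixed $y_0\in Y$. Step 4, applied with $D'=D$, shows that $\sum_yw_D(y)\le1$.

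\pp{Step 4: privacy}
Let $D,D'$ differ only at index $p$. Then $F_{D',R\cup\{p\}}=F_{D,R\cup\{p\}}\le F_{D,R}$, and likewise with $D,D'$ exchanged. Hence $|u_D-u_{D'}|\le1$ and $|v_D-v_{D'}|\le1$.

Equip $\Omega=\{(y,t):0\le t<U\nu(y)\}$ with counting measure times Lebesgue measure. Let $\Omega_i$ be the set of points for which $i$ is the largest index in $\{0,\dots,J\}$ with $r_i\le\min\{v_D,v_{D'}\}$.

Suppose $i<J$. On $\Omega_i$ both $v_D$ and $v_{D'}$ lie in $[r_i,r_{i+1}]$, so \eqref{eq:xi} gives
\begin{equation}\label{eq:coins}
\xi(v_D)/s_i\ \sim'\ \xi(v_{D'})/s_i .
\end{equation}
Moreover, $v_D\le r_{i+1}$ forces $u_D(y,\theta_it)\ge1$, which means $t<F_D(y)/\theta_i$. So $\Omega_i$ has measure at most $1/\theta_i$. On $\Omega_J$ both sides of \eqref{eq:coins} equal $1-\gamma$, and the measure is at most $U=1/\theta_J$.

By \eqref{eq:weights}, the density equal to $s_i$ on $\Omega_i$ has total mass at most one. Draw $(y,t)$ from this density, and output $y_0$ with the leftover probability. If $(y,t)\in\Omega_i$, flip a coin of bias $\xi(v_D(y,t))/s_i$, and output $y$ on heads and $y_0$ on tails. The result has law $\M'(D)$. The same procedure with bias $\xi(v_{D'}(y,t))/s_i$ has law $\M'(D')$. The triple $(y,v_D,v_{D'})$ takes finitely many values. The two laws are therefore a finite mixture of post-processed pairs \eqref{eq:coins}, and $\M'(D)\approx'\M'(D')$.

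\pp{Step 5: accuracy}
Fix $D$, and let $f_i(y)=\min_{|R|\le r_{i+1}}F_{D,R}(y)$ for $0\le i<J$. Apply Lemma 1 to sets $R_y$ attaining $f_0(y)$. By \eqref{eq:r} the threshold in that lemma is below one, so
\begin{equation}\label{eq:f0}
\sum_y\bigl(F_D(y)-f_0(y)\bigr)=\Pr[I\cap R_y\ne\emptyset]\le3\gamma .
\end{equation}

Call $y$ \textit{fragile} if $f_i(y)<\theta_iF_D(y)$ for some $1\le i<J$. For each fragile $y$, choose one such $i=i(y)$ and a set $R_y$ attaining $f_i(y)$. Put $R_y=\emptyset$ for the other outputs. By Lemma 1 and \eqref{eq:r}, the probability that $y$ is fragile and $|I\cap R_y|>2^{i(y)-2}$ is at most $3\gamma$.

For each $i$, apply Lemma 2 to the set of fragile $y$ with $i(y)=i$, which \eqref{eq:quarter} permits. Here $m_0\le\theta_i=2^{-k_i-2}$. Since $k_i<K$, we get $h(m_0)\ge L(k_i+1)>2^i\lambda$. With $j=\lfloor2^{i-2}\rfloor$, Lemma 2 gives
\[
h(m_j)>2^{i-1}\lambda\ge L(2^{i-1}g),\qquad\text{so}\qquad m_j<2^{-2^{i-1}g-1}\le2^{-i}\gamma .
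\]
Summing over $i$ shows that the fragile outputs have $F_D$-mass at most $4\gamma$.

Now let $y$ be non-fragile and $t<f_0(y)$. Then $f_i(y)>\theta_it$ for every $0\le i<J$. Hence $u_D(y,\theta_it)\ge r_{i+1}+1$ for all these $i$, and $v_D(y,t)=0$. Therefore $w_D(y)\ge(1-\gamma)^2\min\{f_0(y),U\nu(y)\}$, which gives
\[
F_D(y)-w_D(y)\le2\gamma F_D(y)+\bigl(F_D(y)-f_0(y)\bigr)+\bigl(F_D(y)-U\nu(y)\bigr)_+ .
\]
Together with \eqref{eq:cap} and \eqref{eq:f0}, this yields
\[
\TV(\M'(D),F_D)\le\sum_y\bigl(F_D(y)-w_D(y)\bigr)_+\le4\gamma+2\gamma+3\gamma+\gamma=10\gamma .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}

\pp{Upper bound} Choose $g\ge4$ with $10\cdot2^{-g}\le\beta'-\beta$. A mechanism on fewer than $n$ records extends to $n$ records by ignoring the rest. A subsample without replacement of i.i.d.\ records is i.i.d., so the mechanism of Theorem 1 has failure at most $\beta'$. Finally, $L(g)\le gL(1)$ and $\lambda\le(g+1)L(\lceil\log_2n\rceil)$.

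\pp{Point tasks} Let $Y=[2^{k+1}]$, $X=Y\cup\{0\}$ and $p\in(0,1]$. Under $\pi_y$, a record equals $y$ with probability $p$ and $0$ otherwise. The only correct answer is $y$.

Let $b=\lceil\log_2(1/\beta)\rceil$ and $\ell=2bL(k)\ge2L(bk)$. Proposition 1(iv) gives a source chain from $z_0=2^{-k-1}$ to $z_\ell=1-\beta/2$. Given a dataset, let $y^*$ be a most frequent element of $Y$, let $G$ be its lead over the runner-up, and put $u=\min\{\ell,\lfloor G/2\rfloor\}$. Output $y^*$ with probability $z_u$, and a uniform element of $Y\setminus\{y^*\}$ otherwise.

On adjacent datasets $u$ changes by at most one. If $u=0$, the output is uniform whatever $y^*$ is. If $u\ge1$ on both datasets, they have the same leader. So the two output laws are a common post-processing of related coins, and the mechanism is private. Under $\pi_y$ the lead $G$ is binomial with mean $np$. If $np=8\ell/\beta$, Chebyshev's inequality gives $\Pr[G<2\ell]\le4/(np)\le\beta/2$. Thus $n$ records suffice when
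\[
p=16\,bL(k)/(\beta n).
\]
This is at most one whenever $L(k)\le cn$, for a suitable $c$.

Suppose a target-private $\M'$ solves this task with $N$ records and failure $1/4$. Choose $y$ with $\M'(0,\dots,0)(y)\le2^{-k-1}$. For $D\sim\pi_y^N$, Markov's inequality shows that $\M'(D)(y)\ge1/2$ with probability at least $1/2$. It also shows that $D$ has at most $3pN$ nonzero records with probability at least $2/3$. Some $D$ has both properties. Zeroing its records one at a time gives $L'(k)\le3pN$. Hence $N\ge\beta nL'(k)/(48bL(k))$, and the supremum over $k$ gives the lower bound in \eqref{eq:ex}.

\pp{Support tasks} Let $1<E<E(2/n)$. There are coins $x\sim y$ with $y>Ex+2/n$. Put $s=\lfloor\beta n(E-1)/4\rfloor$. We may assume $s\ge1$, since $\Ex(n)\ge1$. Let $X=Y=[4s]$. Records are uniform on an unknown set $V$ of size $s$, and the correct answers are the elements of $V$.

Output a random record with probability $1-\beta$, and a uniform element of $Y$ otherwise. This has failure at most $\beta$. To check privacy, suppose a record changes from $a$ to $a'\ne a$, and let $P,Q$ be the output laws before and after. Let $\omega=(1-\beta)/(n(y-x))$. Then $\omega\le1/2$ and $\omega x\le1/(n(E-1))\le\beta/(4s)$. Every output has probability at least $\beta/(4s)$. So there is a nonnegative measure $\kappa$ with
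\[
P=\omega y\,\mathbf 1_a+\omega x\,\mathbf 1_{a'}+\kappa,\qquad Q=\omega x\,\mathbf 1_a+\omega y\,\mathbf 1_{a'}+\kappa .
\]
This pair is a mixture of post-processings of $(B_y,B_x)$, $(B_x,B_y)$ and $(B_0,B_0)$, with weights $\omega,\omega,1-2\omega$. Heads are sent to $a$ in the first pair and to $a'$ in the second, and tails to the normalized $\kappa$. Hence $P\approx Q$.

Now let $\M'$ be $(1,\delta')$-DP on $N$ records, and choose $V$ uniformly. Replacing the $j$-th record by a fixed value shows that the output equals that record with probability at most $e/s+\delta'$. Given the data, each unobserved element lies in $V$ with probability at most $1/4$. Success probability $3/4$ therefore requires $N(e/s+\delta')\ge1/2$, so $N\ge\frac14\min\{s/e,1/\delta'\}$. Letting $E$ increase to $E(2/n)$ proves \eqref{eq:ex2}. \hfill$\square$

\subsection{Proof of Corollary 1}
For a fixed source, $L(\lceil\log_2n\rceil)=O(\log n)$, and $E(c/n)\le n^{o(1)}$ by assumption. By \eqref{eq:ex}, $\Ex(n)\le n^{a+o(1)}$ holds exactly when $\rho(t)=O(t^{a-1+\eta})$ on $t\ge1$ for every $\eta>0$. Taking $t=L(k)$ shows that this implies $L'(k)=O(L(k)^{a+\eta})$. The converse is immediate from the definition of $\rho$. \hfill$\square$

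\subsection{Proof of Proposition 2}
Parts (i) and (ii) of Proposition 1 use only post-processing, so they apply to each relation $d\le\varepsilon$.

(i) Split $[1/4,1/2]$ into $j$ equal pieces. The endpoints of some piece are at distance at most $\Lambda(1)/j$. By Proposition 1(ii), $d(z,z')\le\Lambda(1)/j$ whenever $|z-z'|\le\min\{z,1-z\}/(4j)$. The triangle inequality then makes the curve locally Lipschitz. In particular, $d\le\varepsilon$ relates some distinct coins. Cutting the curve into arcs of length at most $\varepsilon$ gives the upper bound on $L_\varepsilon(k)$.

For the lower bound, fix a partition $z_0>\dots>z_m$ of $[2^{-k-1},1/2]$. Take a shortest chain, clip it to this interval, replace it by its running minimum, and insert the partition points. By Proposition 1(i), the result is a monotone chain of length at most $L_\varepsilon(k)+m$. Thus $\sum_jd(z_{j-1},z_j)\le\varepsilon(L_\varepsilon(k)+m)$. Let $\varepsilon\to0$ and take the supremum over partitions.

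(ii) Let $t=\TV(P,Q)>0$. By Proposition 1(ii), $[1/4,1/2]$ can be crossed in $\lceil1/t\rceil\le2/t$ steps, each of distance at most $d(P,Q)$. So $t\le2d(P,Q)/d(1/4,1/2)$.

(iii) Suppose not. Then there are $c>0$ and $\varepsilon_j\to0$ with $d(x_j,y_j)\le\varepsilon_j$ and $t_j:=y_j-x_j\ge x_j+c\varepsilon_j$. By (ii), $t_j\to0$, and so $x_j\to0$. Let $x_j\le z\le z'\le1/2$ with $z'-z\le t_j/2$. The affine map sending $x_j,y_j$ to $z,z'$ has slope in $[0,1/2]$ and maps $[0,1]$ into itself. Hence $d(z,z')\le\varepsilon_j$. For fixed $0<x<y\le1/2$ and large $j$, we obtain
\[
d(x,y)\le\bigl(2(y-x)/t_j+1\bigr)\varepsilon_j\le2(y-x)/c+\varepsilon_j .
\]
So $d$ has type III, a contradiction.

(iv) By reflection and the triangle inequality, the curve is Lipschitz on $(0,1)$, say with constant $C_0$. Let $P\ne Q$ have full support, and put $t=\TV(P,Q)<1$ and $R=\min\{P,Q\}/(1-t)$. Write $P=(1-t)R+tP_1$. Since $R$ has full support, $R=xP_1+(1-x)R_1$ for some $x\in(0,1)$ and some distribution $R_1$. Sending heads to $P_1$ and tails to $R_1$ maps $B_x$ to $R$ and $B_{x+t(1-x)}$ to $P$. Thus $d(R,P)\le C_0t$, and likewise $d(R,Q)\le C_0t$. \hfill$\square$

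\subsection{Proof of Theorem 3}
Each use of Theorem 1 adds $10\gamma$ to the failure probability. This is harmless, because both $\gamma$ and the initial failure probability can be taken arbitrarily small. All choices below are uniform over the family of tasks.

\pp{From DP to $d$} Take $d\le\varepsilon$ as the target, with $\varepsilon\le1$. In type I, suppose $n$ records suffice under $1$-DP. The source ladder is unbounded, so only $k\le K$ enter $\rho$, for some $K$ independent of $\varepsilon$. By Proposition 2(i), $\rho\le(\Lambda(K)+1)/\varepsilon$. In type II, choose $\delta$ so small that $n=\lceil C\log_2(1/\delta)\rceil$ satisfies $n\delta\le\gamma$, and take $(1,\delta)$-DP as the source. Then $\rho\le(\sup\Lambda+1)/\varepsilon$. In both cases $E\le e$, and $\lambda$ does not depend on $\varepsilon$. So $O(1/\varepsilon)$ records suffice.

\pp{From $d$ to DP} Let $d$ have type I or II, and suppose $n=\lceil C/\varepsilon\rceil$ records suffice at budget $\varepsilon$. By Proposition 2(iii), $\eta(\varepsilon)\le\gamma/n$ for small $\varepsilon$. The source $d\le\varepsilon$ then has $E(\gamma/n)\le2$.

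In type II, fix such an $\varepsilon$. The target $(1,\delta)$-DP has $L'\le\lceil\log_2(1/\delta)\rceil$, so $O(\log(1/\delta))$ records suffice.

In type I, choose $k_0$ with $\Lambda(k_0)>C+\Lambda(g)$. By Proposition 2(i), we can fix $\varepsilon$ so small that also
\[
L_\varepsilon(k_0)>(C+\Lambda(g))/\varepsilon+2\ge n+L_\varepsilon(g).
\]
For the target $1$-DP we get $\rho\le L'(k_0)\le k_0$, so a bounded number of records suffices.

\pp{Type III} Solvability under $d$ clearly implies solvability without privacy. Conversely, mix a non-private solution with a small amount of the uniform law on $Y$. Run it on one of $b$ disjoint blocks of data, chosen at random. Adjacent datasets give laws of full support at total variation at most $1/b$. By Proposition 2(iv), $b=O(1/\varepsilon)$ suffices.

\pp{Distinctness} We use the tasks from the proof of Theorem 2. The point tasks with $p=1$ need $O(\log(1/\delta))$ records under $(1,\delta)$-DP, uniformly in $k$, but $\Omega(k)$ under $1$-DP. The support tasks need one record without privacy, but $\Omega(1/\delta)$ under $(1,\delta)$-DP as $s\to\infty$. \hfill$\square$

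\subsection{Proof of Theorem 4}
In type III, (a) follows from Proposition 2(ii) and (iv). Assume now that $d$ has type I or II, and put
\[
\phi(x)=\sup\{y:d(x,y)\le\varepsilon_0\}\ge x .
\]
By scaling, $\phi(x)/x$ is nonincreasing on $(0,1]$. If $d(x,y)\le\varepsilon_0$, then \eqref{eq:sub} gives $qy\le(1-q)x+qy\le2x+\eta(A_0q)$. So $\phi(x)\le2x/q+\eta(A_0q)/q$ for every $q\in(0,1]$. By Proposition 2(iii), $\phi(0)=0$ and $\phi(x)\to0$ as $x\to0$.

Fix $q\in(0,1)$ with $2A_0q\le\varepsilon_0$. For $x>0$, choose $y\ge\phi(x)/2$ with $d(x,y)\le\varepsilon_0$, and let $z=(1-q)x+qy$. Then $z\ge q\phi(x)/2$ and $d(x,z)\le\varepsilon_0/2$. Repeating this from $z$ gives $z'\ge q\phi(z)/2$ with $d(z,z')\le\varepsilon_0/2$. By the triangle inequality, $z'\le\phi(x)$. Therefore
\[
\phi(z)\le2\phi(x)/q\le rz,\qquad\text{where }r=4/q^2 .
\]
Since $0<z\le\phi(x)$, such points $z$ exist arbitrarily close to $0$. Monotonicity of $\phi(x)/x$ gives $\phi(x)\le rx$ for all $x$.

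Let $x<y$ and $d(x,y)\le\varepsilon\le\varepsilon_0$. Then $x>0$. Put $s=x/y$ and $j=\lfloor\varepsilon_0/\varepsilon\rfloor\ge\varepsilon_0/(2\varepsilon)$. Scaling and the triangle inequality give $d(ys^j,y)\le\varepsilon_0$. Hence $s^{-j}\le r$ and $\ln(y/x)\le2\varepsilon\ln r/\varepsilon_0$. Applying this to single outcomes shows that $d_\infty\le Cd$ whenever $d\le\varepsilon_0$.

Conversely, let $0<\varepsilon=d_\infty(P,Q)\le1$. We use the reduction to randomized response (Kairouz, Oh, and Viswanath 2015). Send heads to $(e^\varepsilon P-Q)/(e^\varepsilon-1)$ and tails to $(e^\varepsilon Q-P)/(e^\varepsilon-1)$. This maps the coins with biases $e^\varepsilon/(1+e^\varepsilon)$ and $1/(1+e^\varepsilon)$ to $P$ and $Q$. By Proposition 2(i), $d(P,Q)\le C\varepsilon$. Enlarging $C$ proves (b).

Finally, fix $T$, take $P=B_x$ and $Q=B_{x+x^2}$, and let $x\to0$. Then $d_\infty(P^{\otimes T},Q^{\otimes T})=Td_\infty(P,Q)\to0$, and
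\[
\TV(P^{\otimes T},Q^{\otimes T})\ge(1-x)^T-(1-x-x^2)^T=(T-o(1))\,\TV(P,Q).
\]
The last assertion follows in both cases. \hfill$\square$

\subsection{Proof of Theorem 5}
For almost every $t$, $\dot P_t$ vanishes outside the support of $P_t$, so the score has mean zero.

\pp{Metric properties and composition} Replacing $a$ by $-a$ in \eqref{eq:speed} gives symmetry. Multiplying the score by a positive constant multiplies the speed by that constant. So paths of speeds $c_1,c_2$, run for times proportional to $c_1,c_2$, concatenate to a path of speed $c_1+c_2$. This is the triangle inequality. Post-processing replaces the score by a conditional expectation, which preserves \eqref{eq:speed} by Jensen's inequality.

For composition, take a path $P_t(y)$ of speed $c_1$ and, for each $y$, a path $P_t(z\mid y)$ of speed $c_2$. The score of the joint path is the sum $s+s'$ of the two scores. Conditioning on $y$ and applying Minkowski's inequality gives
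\[
\|a+s+s'\|_\mu^2\le\bigl\|(a+s)^2+\mu c_2^2\bigr\|_{\mu/2}\le a^2+\mu(c_1^2+c_2^2).
\]
Taking infima and using induction proves (ii). The case $c_1=0$, followed by post-processing, gives convexity.

\pp{Conversion to DP} With $a=0$, \eqref{eq:speed} gives $\|s_t\|_\mu\le c\sqrt\mu$. By H\"older's inequality, $|\dot P_t(A)|\le c\sqrt\mu\,P_t(A)^{1-1/\mu}$. Integrate the derivative of $(P_t(A)+\eta)^{1/\mu}$ and let $\eta\to0$ to obtain
\begin{equation}\label{eq:root}
|P(A)^{1/\mu}-Q(A)^{1/\mu}|\le H_\mu(P,Q)/\sqrt\mu .
\end{equation}
So $H_\mu$ separates distributions, and the coin curve is not Lipschitz near $0$. For $u,v\ge0$ and $\kappa>0$ we have $u+v\le\max\{(1+\kappa)u,(1+1/\kappa)v\}$. Take $u=Q(A)^{1/\mu}$, $v=c/\sqrt\mu$ and $\kappa=4v\le1$. This gives $P(A)\le e^{4c\sqrt\mu}Q(A)+2^{-\mu}$, which is (iii).

\pp{A moment criterion} For $0\le i\le\mu/2$,
\[
\binom\mu{2i}(2i-1)!!=\binom{\mu/2}i\prod_{j=1}^i(\mu-2j+1)\le\binom{\mu/2}i\mu^i .
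\]
By the binomial theorem, a symmetric variable whose even moments up to order $\mu$ are at most those of $\mathcal N(0,c^2)$ satisfies \eqref{eq:speed}. Suppose now that $\mathbb Es=0$ and $\|s\|_j\le b\sqrt j$ for all even $2\le j\le\mu$. For an independent copy $s'$,
\[
\mathbb E(s-s')^{2i}\le(8b^2i)^i\le(8eb^2)^i(2i-1)!! .
\]
Jensen's inequality gives $\mathbb E(a+s)^\mu\le\mathbb E(a+s-s')^\mu$. Since $8e<25$, the variable $s$ satisfies \eqref{eq:speed} with $c=5b$.

Apply this to the coins $x_t=z_t^\mu\le1/2$, where $z_t$ is affine in $t$. Here $\mathbb Es_t^\mu\le2\dot x_t^\mu x_t^{1-\mu}=2(\mu\dot z_t)^\mu$. Hence $H_\mu(B_x,B_y)\le10\mu|x^{1/\mu}-y^{1/\mu}|$ on $[0,1/2]$. So $\Lambda$ is bounded, which completes (i).

\pp{Gaussian noise} Rounding a path of Gaussians or Gaussian mixtures again replaces the score by a conditional expectation. It therefore suffices to check \eqref{eq:speed} before rounding. The path $\mathcal N(tv,\sigma^2I)$ has a centered Gaussian score of variance $\|v\|^2/\sigma^2$. This gives budget $\Delta/\sigma$.

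For the subsampled sum, condition on the inclusion of all other records, which convexity permits. By the triangle inequality, it suffices to bound the speed of
\[
P_t=(1-tq)\,\mathcal N(0,\sigma^2I)+tq\,\mathcal N(v,\sigma^2I),\qquad\tau:=\|v\|/\sigma\le\mu^{-1/2}.
\]
Under $P_0$, the likelihood ratio of the two Gaussians is $e^\zeta$ with $\zeta\sim\mathcal N(-\tau^2/2,\tau^2)$. For even $2\le j\le\mu$,
\[
\mathbb E_{P_t}s_t^j=q^j\,\mathbb E\frac{(e^\zeta-1)^j}{(1-tq+tqe^\zeta)^{j-1}}\le(2q)^j\,\mathbb E(e^\zeta-1)^j .
\]
Since $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ and $j\tau^2\le1$, the Cauchy--Schwarz inequality gives $\|e^\zeta-1\|_j\le\|\zeta\|_{2j}\|e^{|\zeta|}\|_{2j}=O(\tau\sqrt j)$. The moment criterion yields speed $O(q\tau)$, which proves (iv). \hfill$\square$

\section{Ladders of the Standard Frameworks}

\pp{Pure and approximate DP} Under $\varepsilon$-DP, a step divides a bias by at most $e^\varepsilon$, and $x\sim e^{-\varepsilon}x$ for $x\le1/2$. So $L(k)=\lceil k\ln2/\varepsilon\rceil$. Under $(1,\delta_0)$-DP, one may halve the bias until it is at most $\delta_0$ and then move to any smaller value. Thus $L(k)\le\min\{k,\lceil\log_2(1/\delta_0)\rceil\}$. Iterating $y\le ex+\delta_0$ gives the matching lower bound.

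\pp{GDP and zCDP} Under GDP with parameter $m$, $x\sim y$ exactly when $|\Phi^{-1}(x)-\Phi^{-1}(y)|\le m$, where $\Phi$ is the standard normal distribution function. So $L(k)=\Theta(\sqrt k)$. These pairs are post-processings of Gaussians, so they also satisfy $(m^2/2)$-zCDP. Conversely, $\ell$ steps of $r$-zCDP give $\ell^2r$-zCDP (Bun and Steinke 2016, Proposition 1.9). Since the Kullback--Leibler divergence of $B_{1/2}$ from $B_{2^{-k-1}}$ is $\Omega(k)$, this forces $\ell=\Omega(\sqrt k)$. The profile follows because $r$-zCDP implies $(r+2\sqrt{r\ln(1/\delta)},\delta)$-DP (their Proposition 1.3).

\pp{RDP} $(\alpha,\varepsilon)$-RDP implies $P(A)\le(e^\varepsilon Q(A))^{1-1/\alpha}$ and $(\varepsilon+\ln(1/\delta)/(\alpha-1),\delta)$-DP (Mironov 2017). The first gives $L(k)=\Omega(\log(k+1))$, and the second gives the profile. As $c\to0$, both R\'enyi divergences between $B_x$ and $B_{x^{1+c}}$ tend to zero uniformly over $x\le1/2$. So $x\sim x^{1+c}$ for some fixed $c>0$, and $L(k)=O(\log(k+1))$.

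\pp{Total variation} Here $x\sim y$ exactly when $|x-y|\le\varepsilon$. So $L(k)\le\lceil1/(2\varepsilon)\rceil$, and the pair $0\sim\varepsilon$ shows that $E(\delta)=\infty$ for $\delta<\varepsilon$.

\end{document}
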